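# Instance-Optimal Discretizations of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

When each value of the cost function is expensive, the relevant size of an optimal transport (OT) computation is the number of cost evaluations. We determine this number for every instance, up to one logarithm. For Hölder costs of order $s$, it is the largest number of atoms needed to quantize an $\varepsilon$-optimal plan to error of order $\varepsilon$ in $W_s^s$. A single deterministic algorithm comes within a factor $O(\log(1/\varepsilon))$ of the smallest set of evaluations that certifies the answer, even if that set is chosen with full knowledge of the cost. This holds for arbitrary marginals, any number of them, and any entropic regularization $\lambda\ge0$. For $s>1$, no algorithm avoids the logarithm. For non-degenerate costs and two bounded densities in dimension $d$, the exact order is $\varepsilon^{-d/s}+(\varepsilon+\lambda)^{d/2}\varepsilon^{-2d/s}$, whereas every full cost matrix needs order $\varepsilon^{-2d/s}$ entries.

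## 1. Introduction

Optimal transport asks for the cheapest coupling of given probability distributions, and most solvers start from a matrix of costs. Wang, Wang and Shafto (2021) observed that this matrix can be the main expense, since each entry may require an experiment or a separate computation. They reduce it by replacing each marginal with a few optimized atoms. Their work raises a basic question: how many values of the cost does a given transport problem require?

Other compressions of the marginals, by quantization (Beugnot et al., 2021) or coresets (Kokot and Luedtke, 2025), also lead to a full matrix on a product of point sets. Multiscale solvers avoid that matrix by using the geometry of a known cost (Schmitzer, 2016). Transport with an unknown cost has been studied as a problem of learning from noisy feedback (Zhu and Ryzhov, 2023; Croissant, 2025). To our knowledge, no previous result identifies the number of evaluations needed on a given instance.

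Results of that kind exist for Lipschitz integration on an interval (Baran et al., 2008) and for Lipschitz optimization. The closest to ours is due to Bachoc, Cesari and Gerchinovitz (2021), who characterize certified optimization in every dimension up to a logarithm. In optimization, a region can be discarded by comparing it with one number, the best value seen. In OT, the relevance of a region depends on dual potentials, which depend on the unknown cost elsewhere. Neither the potentials nor the plan need be unique or stable. Our argument requires no such property.

Sec. 2 formulates the problem and states the two main theorems. Sec. 3 turns quantizers of individual plans into one mesh that serves all near-optimal plans. Sec. 4 presents the algorithm and its rates for non-degenerate and randomly perturbed costs. Sec. 5 analyzes the algorithm and compares it with product grids and randomized methods. The remaining proofs are in the appendices.

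## 2. Optimal Discretizations of the Cost

Let $\mu_1,\dots,\mu_K$ be known probability measures on $[0,1]^d$. Put $D=Kd$ and $Z=[0,1]^D$. Distances are taken in the maximum norm $|\cdot|$, and $|\cdot|_2$ is the Euclidean norm. Fix $\lambda\ge0$. For a bounded Borel cost $c$ and a coupling $\pi$ of the marginals, set

$$
F_c(\pi)=\langle c,\pi\rangle+\lambda\,\mathrm{KL}(\pi\,\|\,\mu_1\otimes\cdots\otimes\mu_K),\qquad V(c)=\inf_\pi F_c(\pi).
$$

The entropy term is omitted when $\lambda=0$. A *plan* is a coupling with $F_c(\pi)<\infty$. Its excess is $\Delta(\pi)=F_c(\pi)-V(c)$, and it is *$\varepsilon$-optimal* if $\Delta(\pi)\le\varepsilon$. For continuous $c$ there is a minimizer $\gamma_\lambda$.

Fix $s>0$ and let $q=\lceil s\rceil-1$. For $c:\mathbb R^D\to\mathbb R$, let $\|c\|_s$ be the maximum of the supremum norms of its partial derivatives of order at most $q$ and the $(s-q)$-Hölder constants of those of order $q$. Thus $s=1$ corresponds to Lipschitz costs and $s=2$ to costs with Lipschitz gradient. We know only that $c$ belongs to

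$$\mathcal C=\{c:\|c\|_s\le1\},$$

and we may evaluate it at adaptively chosen points of $Z$. Throughout, $0<\varepsilon\le1/2$. Constants $C$ depend only on $D$ and $s$ unless stated otherwise.

A deterministic method is *valid* if, for every $c\in\mathcal C$, it stops and returns a number within $\varepsilon$ of $V(c)$. A nonempty finite set $Q\subset Z$ is a *certificate* for $c$ if

$$|V(c')-V(c)|\le2\varepsilon\quad\text{for all }c'\in\mathcal C\text{ that agree with }c\text{ on }Q.$$

Let $N^*(c,\varepsilon)$ be the smallest size of a certificate. The points evaluated by a valid method form a certificate, since the method gives the same answer on $c$ and $c'$. Hence $N^*$ is a lower bound for all valid methods, including one tailored to $c$.

Lower bounds require room to perturb the cost inside $\mathcal C$, so we state them for $\|c\|_s\le1/2$.

**Proposition 2.1.** *There is $A=A(D,s)$ such that, if $\|c\|_s\le1/2$ and $Q$ is a certificate, then every plan satisfies*

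$$\int\operatorname{dist}(z,Q)^s\,d\pi(z)\le\frac A2\big(\varepsilon+\Delta(\pi)\big).\tag{1}$$

The quantization error of a probability measure $\pi$ is

$$e_n(\pi)=\min_{|Q|\le n}\int\operatorname{dist}(z,Q)^s\,d\pi=\min_{\pi_n}W_s^s(\pi,\pi_n),$$

where $\pi_n$ has at most $n$ atoms. Inequality (1) suggests the objective

$$\mathcal N(c,\varepsilon)=\min\{n\ge1:\ e_n(\pi)\le A\varepsilon\ \text{ for every $\varepsilon$-optimal plan }\pi\}.\tag{2}$$

We use this definition for all $\varepsilon>0$. Different plans may use different atoms.

Write $N(c,\varepsilon)$ for the number of evaluations made by Algorithm 1 of Sec. 4.

**Theorem 2.2.** *Algorithm 1 is valid and also returns an $\varepsilon$-optimal plan. For all marginals, all $\lambda\ge0$ and all $c$ with $\|c\|_s\le1/2$,*

$$
\mathcal N(c,\varepsilon)\le N^*(c,\varepsilon)\le N(c,\varepsilon)\le C\sum_{j=0}^{\lceil\log_2(1/\varepsilon)\rceil}\mathcal N(c,2^j\varepsilon)\le C'\log(1/\varepsilon)\,\mathcal N(c,\varepsilon).
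$$

*The constants depend only on $D$ and $s$.*

In particular, $N\le C\log(1/\varepsilon)N^*$ on every such instance. If $\mathcal N(c,t)=O(t^{-\kappa})$ with $\kappa>0$, the sum is geometric and $N=O(\varepsilon^{-\kappa})$. In general the logarithm is needed.

**Theorem 2.3.** *Let $s>1$, $K=2$, $d=1$ and $\lambda=0$. There is $\kappa_s>0$ such that, for every sufficiently small $\varepsilon$, some pair of marginals has the following property. Every valid method makes at least*

$$\kappa_s\log(1/\varepsilon)\,N^*(c,\varepsilon)$$

*evaluations on some cost with $\|c\|_s\le1/2$.*

The proof of Theorem 2.2 uses only that the plans form a convex set of probability measures, that the penalty is convex and nonnegative, and that a minimizer exists. It therefore covers martingale constraints, capacity constraints and other convex regularizers. Integration is the case of a single plan, and global optimization is the case in which all probability measures are allowed.

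## 3. Quantization of Near-Optimal Plans

Fix $c\in\mathcal C$. The first step replaces the separate quantizers in (2) by a common one. It combines a minimax argument with the filtering technique of Lin and Vitter (1992).

**Proposition 3.1.** *The function $t\mapsto\mathcal N(c,t)$ is nonincreasing. For every $t>0$ there is $Q\subset Z$ with $|Q|\le2\mathcal N(c,t)$ such that*

$$\int\operatorname{dist}(z,Q)^s\,d\pi\le C\big(t+\Delta(\pi)\big)\quad\text{for every plan }\pi.$$

The second step passes from points to cells. The dyadic cubes $I$ of level $j\ge0$ have side $\ell(I)=2^{-j}$. We take them half-open, except at the upper faces of $Z$, so that each level partitions $Z$.

Call a bounded Borel function $\rho:Z\to(0,\infty)$ an *$a$-tolerance* if

$$\int\rho\,d\pi\le a\big(\varepsilon+\Delta(\pi)\big)\quad\text{for every plan }\pi.\tag{3}$$

Equivalently, lowering the cost by $\rho/a$ lowers the value by at most $\varepsilon$. The size of the mesh that resolves the cost to accuracy $\rho$ is measured by

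$$M(\rho)=1+\#\{I\text{ dyadic}:\ \ell(I)^s>\inf_I\rho\}.$$

**Proposition 3.2.** *There is a $C$-tolerance $\rho$ with*

$$M(\rho)\le C\sum_{j=0}^{\lceil\log_2(1/\varepsilon)\rceil}\mathcal N(c,2^j\varepsilon).$$

Both constructions use the true cost. They enter only the analysis, and the algorithm never computes them.

## 4. The Discretization Algorithm

To *evaluate a cube* $I$ means to evaluate $c$ on a fixed tensor grid of $(q+1)^D$ points rescaled to $I$, and to form the tensor-product interpolant $p_I$. Interpolation reproduces polynomials of degree $q$, so Taylor's theorem gives a known constant $B=B(D,s)$ with

$$|c-p_I|\le\tfrac B2\,\ell(I)^s\quad\text{on }I,\qquad c\in\mathcal C.\tag{4}$$

As in optimistic optimization (Piyavskii, 1972; Munos, 2011), we solve the problem for a lower bound on the cost. The resulting plan may be far from every true optimizer. It therefore receives just one unit of credit to distribute, and a cube is refined only after collecting a full unit.

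**Algorithm 1: Refinement by credits**

*Input:* the marginals, $\lambda$, $s$, $\varepsilon$, and access to values of $c$.

*Initialize:* evaluate $Z$, give it credit $0$, and set $T=\{Z\}$.

*Repeat:*

1. Define $\underline c=p_I-\frac B2\ell(I)^s$ on each $I\in T$.
2. Find a plan $\pi$ with $F_{\underline c}(\pi)\le V(\underline c)+\varepsilon/2$, by any fixed rule.
3. Put $w_I=B\ell(I)^s\pi(I)$ and $w=\sum_{I\in T}w_I$.
4. If $w\le\varepsilon/2$, return $\pi$ and $F_{\underline c}(\pi)$.
5. Add $w_I/w$ to the credit of each $I\in T$.
6. Replace each cube with credit at least $1$ by its $2^D$ children. Evaluate them and give them credit $0$.

Step 2 is a transport problem with a known piecewise polynomial cost, so it uses no evaluations.

**Proposition 4.1.** *For every $c\in\mathcal C$, Algorithm 1 returns an $\varepsilon$-optimal plan and a number within $\varepsilon$ of $V(c)$. For every $a$-tolerance $\rho$, its numbers of iterations and evaluations are at most $C(a,D,s)\,M(\rho)$.*

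Thus the algorithm is within a constant factor of the best dyadic mesh. Indeed, let $T^*$ be any dyadic partition for which lowering $c$ by $\ell(I)^s$ on each cell lowers the value by at most $\varepsilon$. These amounts define a $1$-tolerance with $M(\rho)\le|T^*|$.

### 4.1. Non-degenerate Costs

**Theorem 4.2.** *Let $K=2$ and $\|c\|_s\le1/2$. Suppose that $c$ is $C^2$ near $Z$ and that $\det\nabla^2_{xy}c\ne0$ on $Z$. For $0\le\lambda\le1$ put*

$$\Theta(\varepsilon,\lambda)=\varepsilon^{-d/s}+(\varepsilon+\lambda)^{d/2}\,\varepsilon^{-2d/s}.$$

*(i) For all marginals, $N(c,\varepsilon)\le C_c\,\Theta(\varepsilon,\lambda)$, where $C_c$ does not depend on the marginals, $\varepsilon$ or $\lambda$.*

*(ii) If both marginals have bounded densities, then $N^*(c,\varepsilon)\ge\kappa\,\Theta(\varepsilon,\lambda)$, where $\kappa>0$ does not depend on $\varepsilon$ or $\lambda$.*

The algorithm is not told that the cost is non-degenerate. No transport map is assumed to exist. For $s\ge2$, the order is $\varepsilon^{-d/s}$ while $\lambda\le\varepsilon^{2/s}$, and $\lambda^{d/2}\varepsilon^{-2d/s}$ afterwards. So regularization beyond that threshold increases the number of evaluations needed.

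### 4.2. Randomly Perturbed Costs

Fix a smooth function $0\le\psi\le1$ that equals $1$ on the closed unit cube and vanishes outside its concentric double. Let $\psi_I$ be its rescaling to $I$. With independent standard exponential variables $E_I$, define

$$\xi=\sum_{j\ge1}a_j\sum_{\ell(I)=2^{-j}}E_I\psi_I,\qquad a_j=2^{-js}j^{-3}.$$

**Theorem 4.3.** *Let $0<s\le2$, $\lambda=0$ and $K\ge2$. Then $\mathbb E\|\xi\|_s<\infty$. Fix $c_0\in\mathcal C$ and $\tau>0$, and put $c=c_0-\tau\xi$. Almost surely on the event $c\in\mathcal C$, there is $C_c<\infty$ such that, for all marginals and all $\varepsilon$,*

$$N(c,\varepsilon)\le C_c\,\varepsilon^{-d/s}\log^{3D/s}(1/\varepsilon).$$

If $\|c_0\|_s<1$, the probability of this event tends to $1$ as $\tau\to0$. The power of $\varepsilon$ does not depend on the number of marginals.

## 5. Analysis of the Algorithm

### 5.1. On Algorithm 1

*Proof of Proposition 4.1.* By (4), $\underline c\le c\le\underline c+B\ell(I)^s$ on each $I\in T$. At every iteration,

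$$V(c)\le F_c(\pi)\le F_{\underline c}(\pi)+w\le V(c)+\varepsilon/2+w.\tag{5}$$

Both outputs are therefore correct when $w\le\varepsilon/2$.

We count iterations by a charging argument in the spirit of Bar-Yehuda and Even (1981). Fix an $a$-tolerance $\rho$, and let

$$\mathcal S=\{I\text{ dyadic}:\ 8aB\,\ell(I)^s>\inf_I\rho\}.$$

In an iteration that does not stop, $\varepsilon<2w$. By (3) and (5),

$$\sum_{I\in T\setminus\mathcal S}w_I\le\frac1{8a}\int\rho\,d\pi\le\frac{\varepsilon+\Delta(\pi)}8\le\frac{3\varepsilon/2+w}8\le\frac w2.$$

So at least half of each unit of credit goes to cubes of $\mathcal S$. A cube receives less than $2$ in total, because it is removed when its credit reaches $1$. Hence at most $4|\mathcal S|$ iterations fail to stop. Each split uses a unit of credit, so there are at most $4|\mathcal S|$ splits and at most $(q+1)^D(1+2^{D+2}|\mathcal S|)$ evaluations.

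Choose an integer $k\ge1$ with $2^{ks}\ge8aB$. A cube in $\mathcal S$ either has level less than $k$, or has its $k$-th ancestor counted in $M(\rho)$. Thus $|\mathcal S|\le2^{kD}M(\rho)$. Finally, $\rho\equiv\varepsilon$ is a $1$-tolerance with finite $M(\rho)$, so the algorithm always stops. ∎

*Proof of Theorem 2.2.* The first inequality follows from (1), and the second from validity. The third follows from Propositions 3.2 and 4.1. The last follows from the monotonicity in Proposition 3.1. ∎

### 5.2. Comparison with Product Grids

Suppose a valid method discretizes the marginals on sets $S_1,\dots,S_K$ and evaluates the whole cost array on their product. For $\|c\|_s\le1/2$, inequality (1) with $\pi=\gamma_\lambda$ gives

$$e_{|S_i|}(\mu_i)\le A\varepsilon\qquad(i=1,\dots,K).$$

So quantizing each marginal well, which is the aim of Wang et al. (2021), is necessary for such a method. For bounded densities it forces $|S_i|\gtrsim\varepsilon^{-d/s}$, by (10) in Appendix C. The array then has order at least $\varepsilon^{-Kd/s}$ entries, however its points are optimized. A uniform grid attains this order by (4).

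For bounded densities, the orders compare as follows.

| Instance | Best product grid | Algorithm 1 | Lower bound for valid methods |
|---|---|---|---|
| Non-degenerate, $s\ge2$, $\lambda\le\varepsilon^{2/s}$ | $\varepsilon^{-2d/s}$ | $\varepsilon^{-d/s}$ | $\varepsilon^{-d/s}$ |
| Non-degenerate, $s\ge2$, $\varepsilon^{2/s}\le\lambda\le1$ | $\varepsilon^{-2d/s}$ | $\lambda^{d/2}\varepsilon^{-2d/s}$ | $\lambda^{d/2}\varepsilon^{-2d/s}$ |
| Non-degenerate, $s=1$, $\lambda=0$ | $\varepsilon^{-2d}$ | $\varepsilon^{-3d/2}$ | $\varepsilon^{-3d/2}$ |
| Perturbed, $s\le2$, $\lambda=0$, $K$ marginals | $\varepsilon^{-Kd/s}$ | $\varepsilon^{-d/s}$ up to logarithms | $\varepsilon^{-d/s}$ |

The last lower bound follows by projecting a certificate onto one marginal.

### 5.3. Comparison with Randomized Methods

The benchmark $N^*$ concerns methods that never err. The rate $\varepsilon^{-d/s}$ of Theorem 4.2(i) is also optimal in the worst case for randomized methods that return only a plan.

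**Proposition 5.1.** *Let $K=2$, $d\ge2$, $s\ge2$ and $\lambda=0$. For small $\varepsilon$ there are marginals and a family of uniformly non-degenerate costs with $\|c\|_s\le1/2$ on which any randomized method achieving $\mathbb E\Delta(\pi)\le\varepsilon$ needs a budget of order at least $\varepsilon^{-d/s}$ evaluations.*

*Proof.* Take $n\asymp h^{-d}$ points $u\in[h,1-h]^d$ at mutual distance at least $10h$. Let the marginals be uniform on the points $u\pm he_1$ and $u\pm he_2$, respectively. Let $c_0=\beta|x-y|_2^2$ near $Z$, with $\beta>0$ fixed and $\|c_0\|_s\le1/4$. Among pairs of atoms, those with the same $u$ all have the minimal cost $2\beta h^2$.

At each $z_u=(u+he_1,u+he_2)$, add a smooth bump of radius $h$ and height $\omega_u\kappa h^s$, where the $\omega_u$ are independent uniform signs. For small fixed $\kappa>0$, the cost has norm at most $1/2$ and mixed Hessian close to $-2\beta\,\mathrm{Id}$. Every plan satisfies

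$$\Delta(\pi)\ge\kappa h^s\sum_u\Big|\pi(\{z_u\})-\frac{\mathbf 1_{\{\omega_u=-1\}}}{2n}\Big|.$$

An evaluation reveals at most one sign. After at most $n/2$ evaluations, at least $n/2$ signs remain unseen, and each contributes at least $1/(4n)$ to the expected sum. Hence $\mathbb E\Delta(\pi)\ge\kappa h^s/8$. Choose $h$ with $\kappa h^s=9\varepsilon$. ∎

## 6. Conclusion

The number of cost evaluations needed to certify a transport problem is governed by the quantization of its near-optimal plans. One refinement rule attains this number on every instance within a logarithm, and that factor is unavoidable for $s>1$.

Our bounds count exact evaluations for a known smoothness class. They do not bound the arithmetic in Step 2, and their constants grow with the dimension. Whether the logarithm is necessary for $s\le1$ remains open.

## Appendix A. Proofs of Propositions 2.1, 3.1 and 3.2

### A.1. Proof of Proposition 2.1

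Write $\delta(z)=\operatorname{dist}(z,Q)$. For $j\ge0$, let $\chi_j$ be the indicator of $\{2^{-j-2}\le\delta\le2^{-j+1}\}$, mollified with a smooth nonnegative kernel of radius $2^{-j-3}$. Then $\chi_j=1$ on $\{2^{-j-1}\le\delta\le2^{-j}\}$, and $\chi_j$ is supported in $\{2^{-j-3}\le\delta\le2^{-j+2}\}$. Its derivatives of order $i\le q+1$ are at most $C2^{ji}$, so $\|2^{-js}\chi_j\|_s\le C$.

The series $\sum_j2^{-js}\chi_j$ converges in $C^q$, because $q<s$. Each point lies in at most six supports, so the sum has $\|\cdot\|_s$-norm at most $C$. Multiplying it by a small $\theta=\theta(D,s)>0$ gives a function $\phi$ with

$$\|\phi\|_s\le\tfrac12,\qquad\phi|_Q=0,\qquad\phi\ge\theta\delta^s\ \text{ on }Z.$$

The cost $c-\phi$ belongs to $\mathcal C$ and agrees with $c$ on $Q$. Therefore

$$V(c)-2\varepsilon\le V(c-\phi)\le F_c(\pi)-\theta\int\delta^s\,d\pi.$$

This proves (1) with $A=4/\theta$. ∎

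### A.2. Proof of Proposition 3.1

Let $n=\mathcal N(c,t)$. If $\Delta(\pi)>t$, put $\theta=t/\Delta(\pi)$ and $\pi'=\theta\pi+(1-\theta)\gamma_\lambda$. Convexity gives $\Delta(\pi')\le t$, so $\theta e_n(\pi)\le e_n(\pi')\le At$. Hence every plan satisfies

$$e_n(\pi)\le A\max\{t,\Delta(\pi)\}.\tag{6}$$

This proves monotonicity.

For a probability measure $P$ on $n$-tuples $R\in Z^n$, set

$$\Phi(P,\pi)=\iint\operatorname{dist}(z,R)^s\,d\pi(z)\,dP(R)-A\Delta(\pi).$$

This real-valued function is continuous and affine in $P$, which ranges over a compact convex set. It is concave in $\pi$, which ranges over a convex set. Under these conditions the minimax theorem of Fan (1953) gives $\min_P\sup_\pi\Phi=\sup_\pi\min_P\Phi$. The right side is at most $At$ by (6). For a minimizing $P$, define the continuous function

$$r(z)=\Big(t+2\int\operatorname{dist}(z,R)^s\,dP(R)\Big)^{1/s}.$$

Then $\int r^s\,d\pi\le(1+2A)(t+\Delta(\pi))$ for every plan.

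By Markov's inequality, the open ball of radius $r(z)$ about $z$ contains a point of $R$ with probability at least $1/2$. So a disjoint family of such balls has at most $2n$ members.

Choose $z_1,z_2,\dots$ successively, with $z_i$ minimizing $r$ on the compact set

$$\{z\in Z:\ |z-z_l|\ge r(z)+r(z_l)\text{ for all }l<i\}.$$

The chosen balls are disjoint, so this set becomes empty after at most $2n$ choices. Let $Q$ be the chosen points. If $z$ is first excluded by $z_i$, then $r(z_i)\le r(z)$ and $|z-z_i|<2r(z)$. Thus $\operatorname{dist}(\cdot,Q)\le2r$, which proves the claim. ∎

### A.3. Proof of Proposition 3.2

We build a Lipschitz mesh-size function, a device from mesh generation (Ruppert, 1995). Put $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $Q_j$ be given by Proposition 3.1 with $t=2^j\varepsilon$, and fix $\eta$ by $(2\eta)^s=1/4$. Starting from $h_{J+1}=1$, define for $j=J,\dots,0$

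$$h_j(z)=\min\Big\{h_{j+1}(z),\ \min_{p\in Q_j}\big(\eta h_{j+1}(p)+|z-p|\big)\Big\}.$$

These functions are positive and $1$-Lipschitz. We take $\rho=h_0^s$.

*Tolerance.* Choosing the nearest $p$ gives $h_j\le\eta h_{j+1}+2\operatorname{dist}(\cdot,Q_j)$, and hence

$$h_j^s\le\tfrac14h_{j+1}^s+4^s\operatorname{dist}(\cdot,Q_j)^s.$$

Iterating and integrating against a plan,

$$\int\rho\,d\pi\le4^{-J-1}+C\sum_{j=0}^J4^{-j}\big(2^j\varepsilon+\Delta(\pi)\big)\le C\big(\varepsilon+\Delta(\pi)\big).$$

*Size.* Suppose $h_j(z)<h_{j+1}(z)$, with the minimum attained at $p$, and put $b=h_{j+1}(p)$. Since $h_{j+1}(z)\le b+|z-p|$,

$$h_j(z)^{-D}-h_{j+1}(z)^{-D}\le(\eta b+|z-p|)^{-D}-(b+|z-p|)^{-D}.$$

The right side is nonnegative and decays like $|z-p|^{-D-1}$. Its integral over $\mathbb R^D$ is finite and, by scaling, independent of $b$. Summing over $p$ and $j$ yields

$$\int_Zh_0^{-D}\,dz\le1+C\sum_{j=0}^J|Q_j|.$$

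If $I$ is counted in $M(\rho)$, then $\inf_Ih_0<\ell(I)$, so $h_0<2\ell(I)$ throughout $I$. Consequently

$$M(\rho)-1\le\int_Z\ \sum_{I\ni z,\ \ell(I)>h_0(z)/2}\ell(I)^{-D}\,dz\le C\int_Zh_0^{-D}\,dz.$$

The bound $|Q_j|\le2\mathcal N(c,2^j\varepsilon)$ completes the proof. ∎

## Appendix B. Proof of Theorem 2.3

We construct assignment problems of size $n$ that can be certified with $O(n)$ evaluations, but for which finding a certificate takes order $n\log n$.

### B.1. The Instances

Let $n=2^L$ and $b_m=\delta^m/n$, where $\delta\le1/12$ will depend only on $s$. For a word $v\in\{-1,1\}^m$ with $0\le m\le L$, put

$$t_v=\tfrac12+\sum_{i=1}^mv_ib_i,\qquad J_v=(t_v-b_m/2,\ t_v+b_m/2).$$

The intervals of the two children of $v$ are disjoint and lie within $\frac32b_{m+1}\le b_m/8$ of $t_v$. Words of length $L$ are *leaves*. Writing $\omega|m$ for the prefix of length $m<L$ of a leaf $\omega$, we have

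$$\tfrac12b_{m+1}\le\omega_{m+1}(t_\omega-t_{\omega|m})\le\tfrac32b_{m+1}.\tag{7}$$

Let $\mu_1$ be uniform on the points $t_\omega$, and $\mu_2$ uniform on $\{i/n:1\le i\le n\}$.

Fix a smooth $0\le\chi\le1$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. With $H=2\cdot6^s$, define

$$\varphi_\omega(x)=-H\sum_{m=0}^{L-1}\omega_{m+1}\,b_{m+1}^{s-1}\,(x-t_{\omega|m})\,\chi\Big(\frac{x-t_{\omega|m}}{b_m}\Big).$$

The term of index $m$ vanishes outside $J_{\omega|m}$. For a bijection $\sigma$ from $\{1,\dots,n\}$ to the leaves, put

$$c_\sigma(x,y)=\sum_{i=1}^n\varphi_{\sigma(i)}(x)\,\chi(ny-i).$$

Since $s>1$, we have $q+1\ge2$. The derivative of order $q+1$ of the $m$-th term is therefore supported where $b_m/4\le|x-t_{\omega|m}|\le b_m/2$. These sets are disjoint for different $m$, and $|x-t_\omega|\le b_m$ on the $m$-th one. The derivative there is at most $C\delta^{s-1}b_m^{s-q-1}$. Thus

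$$|\varphi_\omega^{(q+1)}(x)|\le C\delta^{s-1}|x-t_\omega|^{s-q-1}.$$

By integration, $\varphi_\omega^{(q)}$ has $(s-q)$-Hölder constant at most $C\delta^{s-1}$. The function $n^s\varphi_\omega(\cdot/n)$ has the same Hölder bound and is supported in an interval of length $1$, so its norm is at most $C\delta^{s-1}$. The terms of $c_\sigma$ have disjoint supports, and rescaling gives $\|c_\sigma\|_s\le C\delta^{s-1}$. Fix $\delta$ so that this is at most $1/2$.

Finally, let $L$ be the largest integer with

$$A\varepsilon<n^{-1}(b_L/2)^s.\tag{8}$$

For small $\varepsilon$, $L$ is at least a positive multiple of $\log(1/\varepsilon)$.

### B.2. A Small Certificate

Let $\omega\ne\omega'$ have a longest common prefix of length $m$. Compare $\varphi_\omega$ and $\varphi_{\omega'}$ at $t_{\omega'}$. Terms of index below $m$ agree. By (7), the term of index $m$ is larger for $\omega$ by at least $Hb_{m+1}^s$. Later terms vanish for $\omega$ and are nonpositive for $\omega'$. Since $b_L\le|t_\omega-t_{\omega'}|\le3b_{m+1}$,

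$$\varphi_\omega(t_{\omega'})-\varphi_{\omega'}(t_{\omega'})\ge2\,\big(2|t_\omega-t_{\omega'}|\big)^s.\tag{9}$$

So $i/n$ is the cheapest destination of $t_{\sigma(i)}$, and this matching is optimal.

For each $i$, put into $Q$ a set of $q+1$ distinct points of $[t_{\sigma(i)},t_{\sigma(i)}+b_L]\times\{i/n\}$, including the left endpoint. Suppose $c'\in\mathcal C$ agrees with $c_\sigma$ on $Q$, and let $g=(c'-c_\sigma)(\cdot,i/n)$. By Rolle's theorem, each of $g,g',\dots,g^{(q)}$ vanishes in that interval. The Hölder constant of $g^{(q)}$ is at most $3/2$. Repeated integration gives

$$|g(x)|\le\tfrac32\big(2|x-t_{\sigma(i)}|\big)^s\qquad\text{when }|x-t_{\sigma(i)}|\ge b_L.$$

By (9), every atom keeps its cheapest destination under $c'$, at the same cost. Hence $V(c')=V(c_\sigma)$, and $N^*(c_\sigma,\varepsilon)\le(q+1)n$.

### B.3. The Adversary

The adversary keeps a word $v_i$ for each index $i$, initially empty. A word of length $m$ is *full* once $2^{L-m}$ indices have entered it.

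An evaluation at $(x,y)$ concerns the index $i$ with $|ny-i|<1/2$. If there is none, the answer is $0$. Otherwise, while $v_i$ is not a leaf and $x\in J_{v_i}$, the adversary moves $v_i$ to a child that is not full. Such a child exists, because the capacities of the children add up to that of the parent. If neither child is full, the move is called *free*, and the adversary chooses a child whose interval misses $x$. A free move ends the loop, so each evaluation causes at most one.

After the loop, $\varphi_\omega(x)$ is the same for all leaves $\omega$ extending $v_i$, which determines the answer. At any time, the remaining indices can be moved down through children that are not full. This gives a bijection $\sigma$ consistent with all answers so far. There are finitely many bijections, so a valid method stops. Fix a consistent $\sigma$ at that time.

The evaluated points form a certificate for $c_\sigma$. Apply (1) to the optimal matching and use (8). For each $i$, some evaluated point lies at distance less than $b_L/2$ from $(t_{\sigma(i)},i/n)$. That evaluation concerns $i$ and has $x\in J_{\sigma(i)}$, so its loop ended with $v_i$ a leaf.

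Thus all indices reached leaves during the run. Each word of length $m<L$ was left by $2^{L-m}$ indices, and the first half of these moves were free. There were at least $nL/2$ free moves, hence at least

$$\frac{nL}2\ge\frac{L}{2(q+1)}\,N^*(c_\sigma,\varepsilon)$$

evaluations. ∎

## Appendix C. Proof of Theorem 4.2

In this appendix constants may depend on $c$. We use two standard facts; see Carlier et al. (2023, Sec. 2).

- If $\lambda=0$, there are continuous potentials with $G:=c-f\oplus g\ge0$ and $\Delta(\pi)=\int G\,d\pi$.
- If $\lambda>0$, there are bounded potentials with $\gamma_\lambda=e^{(f\oplus g-c)/\lambda}\mu_1\otimes\mu_2$. Consequently $\Delta(\pi)=\lambda\,\mathrm{KL}(\pi\|\gamma_\lambda)$.

### C.1. Concentration of Plans

**Lemma C.1.** *For $0<r<1$ with $r^2\ge\lambda$, there is a union $U_r$ of at most $Cr^{-d}$ Borel sets of diameter at most $Cr$ such that*

$$\{G\le r^2\}\subset U_r\quad(\lambda=0),\qquad\gamma_\lambda(Z\setminus U_r)\le e^{-r^2/\lambda}\quad(\lambda>0).$$

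*The constant is independent of the marginals and of $\lambda$.*

The first case is the Minty argument of McCann, Pass and Warren (2012) and Carlier et al. (2023). For the second, we combine it with the exchange identity for entropic plans (Bernton et al., 2022).

*Proof.* Partition $Z$ into finitely many cubes $X'\times Y'$ such that, on each, $\nabla^2_{xy}c\,H_0^{-1}$ is within $1/2$ of the identity in Euclidean operator norm. Here $H_0$ is the mixed Hessian at the center. In one such cube, define the product cells

$$R_{a,b}=\{(x,y)\in X'\times Y':\ x\in r(a+[0,1)^d),\ H_0y\in r(b+[0,1)^d)\},\qquad a,b\in\mathbb Z^d.$$

They have diameter at most $Cr$. The nonempty cells lie on at most $Cr^{-d}$ *diagonals*, defined by fixing $a-b$.

For $(x,y)\in R_{a,b}$ and $(x',y')\in R_{a+v,b+v}$, integration of the mixed Hessian gives

$$\Gamma:=c(x,y)+c(x',y')-c(x,y')-c(x',y)\ge r^2\big(\tfrac12|v|_2^2-C|v|_2-C\big).$$

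Hence $\Gamma\ge r^2|v|_2^2/4$ when $|v|_2\ge v_0$, for a large constant $v_0\ge3$. We select at most one cell on each diagonal. The set $U_r$ consists of the selected cells and their shifts by $(v,v)$ with $|v|_2<v_0$.

For $\lambda=0$, select a cell meeting $\{G\le r^2\}$ whenever there is one. Since $\Gamma\le G(x,y)+G(x',y')$, every other such cell on that diagonal has $|v|_2<v_0$.

For $\lambda>0$, write $p_{a,b}=\gamma_\lambda(R_{a,b})$ and select a cell of largest mass. The product of the densities at $(x,y)$ and $(x',y')$ equals $e^{-\Gamma/\lambda}$ times their product at $(x,y')$ and $(x',y)$. Integrating, for a selected $(a,b)$ and $|v|_2\ge v_0$,

$$p_{a+v,b+v}^2\le p_{a,b}\,p_{a+v,b+v}\le e^{-r^2|v|_2^2/(4\lambda)}\,p_{a,b+v}\,p_{a+v,b}.$$

Therefore

$$p_{a+v,b+v}\le\tfrac12e^{-r^2|v|_2^2/(8\lambda)}\,(p_{a,b+v}+p_{a+v,b}).$$

For fixed $v$, the cells $R_{a,b+v}$ are disjoint as the selected cell varies over all diagonals of all cubes, and so are the cells $R_{a+v,b}$. Summing and using $r^2\ge\lambda$,

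$$\gamma_\lambda(Z\setminus U_r)\le\sum_{|v|_2\ge v_0}e^{-r^2|v|_2^2/(8\lambda)}\le e^{-r^2/\lambda}\sum_{|v|_2\ge v_0}e^{1-|v|_2^2/8}.$$

The last sum is at most $1$ for large $v_0$. ∎

### C.2. The Upper Bound

Set $U_r=Z$ for $r\ge1$. For $k\ge0$ define

$$r_k=2^k\sqrt{\varepsilon+\lambda},\qquad Z_k=\bigcap_{j\ge k}U_{r_j},\qquad t_k=\min\{2^{(s+2)k}\varepsilon,\ r_k^2\}.$$

Let $k(z)$ be the least $k$ with $z\in Z_k$, and put $\rho(z)=t_{k(z)}$. Note that $t_0=\varepsilon$, and that $k(z)=k\ge1$ implies $z\notin U_{r_{k-1}}$.

*Tolerance.* If $\lambda=0$, Lemma C.1 gives $\rho\le\varepsilon+4G$, so (3) holds with $a=4$.

If $\lambda>0$, let $\rho'=\rho\,\mathbf 1_{\{k(z)\ge1\}}$. Then

$$
\begin{aligned}
\int\rho'\,d\pi&\overset{(a)}\le8\Delta(\pi)+8\lambda\int\big(e^{\rho'/(8\lambda)}-1\big)\,d\gamma_\lambda\\
&\overset{(b)}\le8\Delta(\pi)+\sum_{k\ge1}t_k\,e^{t_k/(8\lambda)}e^{-r_k^2/(4\lambda)}\\
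&\overset{(c)}\le8\Delta(\pi)+\varepsilon\sum_{k\ge1}2^{(s+2)k}e^{-4^k/8}.
\end{aligned}
$$

Here (a) is the variational inequality for relative entropy together with $\log u\le u-1$. Step (b) uses $e^u-1\le ue^u$ and Lemma C.1. Step (c) uses both bounds on $t_k$ and $r_k^2\ge4^k\lambda$. So $\rho$ is again a $C$-tolerance.

*Size.* Given a dyadic side $\ell$, let $r$ be the least $r_j\ge\ell$ with $j\ge k$. Since $Z_k\subset U_r$, the set $Z_k$ meets at most

$$Cr^d\ell^{-2d}\le C(\ell^{-d}+r_k^d\ell^{-2d})$$

dyadic cubes of side $\ell$. A cube counted in $M(\rho)$ meets some $Z_k$ with $t_k<\ell^s\le1$. Summing over these sides,

$$M(\rho)\le1+C\sum_{k:\,t_k<1}\big(t_k^{-d/s}+r_k^d\,t_k^{-2d/s}\big).$$

As $t_k\ge4^k\varepsilon$, the first terms sum to at most $C\varepsilon^{-d/s}$. For the second term there are three cases.

- If $t_k=2^{(s+2)k}\varepsilon$, it is at most $2^{-kd}r_0^d\varepsilon^{-2d/s}$.
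- If $t_k=r_k^2$ and $s<2$, it equals $r_k^{d-4d/s}$ and obeys the same bound.
- If $t_k=r_k^2<1$ and $s\ge2$, it is at most $t_k^{-d/s}$.

Thus $M(\rho)\le C\,\Theta(\varepsilon,\lambda)$, and Proposition 4.1 proves (i).

### C.3. The Lower Bound

Constants may now also depend on the marginals. Let $\pi$ be a compactly supported probability measure on $\mathbb R^m$ with density $p$, and suppose $\int\operatorname{dist}(\cdot,Q)^s\,d\pi\le t$. Comparison with the density proportional to $e^{-\operatorname{dist}(\cdot,Q)^s/t}$ gives

$$\int p\log p\ge-1-\log\int e^{-\operatorname{dist}(z,Q)^s/t}\,dz\ge-1-\log\big(C|Q|t^{m/s}\big).$$

Equivalently,

$$|Q|\ge C^{-1}\,t^{-m/s}\exp\Big(-\int p\log p\Big).\tag{10}$$

Let $Q$ be a certificate. Apply (1) to $\gamma_\lambda$ and project onto the first factor. Since $\mu_1$ has a bounded density, (10) gives $|Q|\ge C^{-1}\varepsilon^{-d/s}$.

For the other term, write $V_t$ for the value with regularization $t$. Carlier, Pegon and Tamanini (2023, Theorem 1.1) prove that

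$$V_t=V_0+\tfrac d2\,t\log(1/t)+O(t)$$

for a $C^2$ cost with invertible mixed Hessian on a product of open convex sets, and bounded densities compactly supported in those sets. Our assumptions imply theirs on slightly larger open cubes. Since $V_t$ is bounded, the estimate holds throughout $0<t\le2$.

From $\langle c,\gamma_t\rangle\ge V_0$ and $V_{2t}\le2V_t-\langle c,\gamma_t\rangle$, we obtain for $0<t\le1$

$$\mathrm{KL}(\gamma_t\|\mu_1\otimes\mu_2)\le\tfrac d2\log(1/t)+C,\qquad\langle c,\gamma_t\rangle-V_0\le Ct.\tag{11}$$

Take $t=\max\{\varepsilon,\lambda\}$. If $t=\lambda$, then $\Delta(\gamma_t)=0$. Otherwise $\Delta(\gamma_t)\le\langle c,\gamma_t\rangle-V_0\le C\varepsilon$, because the relative entropy of the minimizer is nonincreasing in the regularization. So (1) gives $\int\operatorname{dist}(\cdot,Q)^s\,d\gamma_t\le C\varepsilon$.

By (11) and the density bounds, the Lebesgue density $p$ of $\gamma_t$ satisfies $\int p\log p\le\frac d2\log(1/t)+C$. Now (10) yields $|Q|\ge C^{-1}t^{d/2}\varepsilon^{-2d/s}$, which proves (ii). ∎

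## Appendix D. Proof of Theorem 4.3

The level-$j$ part of $\xi$ has norm at most $Cj^{-3}\max_IE_I$, and the expected maximum is at most $Cj$. Hence $\mathbb E\|\xi\|_s<\infty$.

*Potentials.* For a continuous cost and any marginals, duality (Kellerer, 1984) provides $u=f_1\oplus\cdots\oplus f_K$ with $G=c-u\ge0$ and $\Delta(\pi)=\int G\,d\pi$. After successive $c$-transforms, we may assume that

$$f_i(x_i)=\inf_{(x_l)_{l\ne i}}\Big(c(x)-\sum_{l\ne i}f_l(x_l)\Big)\quad\text{for every }i.$$

Let $\mathcal U$ be the set of all such $u$, over all costs in $\mathcal C$ and all marginals. This set is not random. We claim that for $0<t\le1$ it has a uniform $t$-net of continuous functions of size at most $\exp(Ct^{-d/s})$.

We follow the smoothing argument of Hundrieser et al. (2024). Each $f_i$ has oscillation at most $2$, and $\min G=0$, so $|u(0)|\le2K+1$. Mollify the cost in $x_i$ with an even kernel at scale $\ell=t^{1/s}$. Since $s\le2$, this changes it by at most $Ct$, and bounds its first two derivatives in $x_i$ by $C\ell^{s-2}$. Taking the infimum, $f_i-f_i(0)$ is within $Ct$ of

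$$C\ell^{s-2}\big(|x_i|_2^2-\phi(x_i)\big),$$

where $\phi$ is convex, $C$-Lipschitz and zero at the origin. By Bronshtein (1976), such functions on $[0,1]^d$ have uniform $\eta$-nets of size $\exp(C\eta^{-d/2})$. Taking $\eta=\ell^2$, discretizing $u(0)$ and adjusting constants proves the claim.

*Cubes with a small gap.* Fix $j$ and a function $\tilde u$ in the $a_j$-net. Divide the level-$j$ cubes into $2^D$ classes by the parities of their indices. Within one class, $\psi_I$ vanishes on the closure of every other cube. Condition on all exponential variables outside this class. The variables

$$m_I=\min_{\bar I}(c-\tilde u)=b_I-\tau a_jE_I$$

are then independent, with fixed $b_I$. By lack of memory,

$$\mathbb P(m_I<-a_j\mid m_I\le2a_j)\ge e^{-3/\tau}.$$

Condition further on the set of cubes with $m_I\le2a_j$. The probability that this set has at least $R$ members while all $m_I\ge-a_j$ is at most $(1-e^{-3/\tau})^R$.

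Take $R=C_\tau a_j^{-d/s}$ with $C_\tau$ large. After a union bound over the net and the classes, these probabilities are summable in $j$. Almost surely, none of these events occurs for large $j$.

Fix such an outcome with $c\in\mathcal C$, any marginals, and their potential $u$. Choose $\tilde u$ in the net within $a_j$ of $u$. Then all $m_I\ge-a_j$, and every cube meeting $\{G\le a_j\}$ has $m_I\le2a_j$. Enlarging the constant to cover small $j$,

$$\#\{I\text{ of level }j:\ I\cap\{G\le a_j\}\ne\varnothing\}\le C_c\,a_j^{-d/s}\qquad(j\ge1),\tag{12}$$

with $C_c$ independent of the marginals.

*Counting evaluations.* For large $j$, put $i=j-\lceil(3/s)\log_2j\rceil\ge1$. Then $a_i\ge2^{-js}$. By (12) at level $i$, the set $\{G\le2^{-js}\}$ meets at most

$$C_c\,2^{(j-i)D}a_i^{-d/s}\le C_c'\,j^{3D/s}\,2^{jd}$$

cubes of level $j$.

The function $\rho=\varepsilon+G$ is a $1$-tolerance. A level-$j$ cube counted in $M(\rho)$ has $2^{-js}>\varepsilon$ and meets $\{G\le2^{-js}\}$. Summing over these levels gives $M(\rho)\le C_c\,\varepsilon^{-d/s}\log^{3D/s}(1/\varepsilon)$. Proposition 4.1 completes the proof. ∎
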